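\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{eg}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\inc}{\mathsf{inc}\,}
\newcommand{\dec}{\mathsf{dec}\,}
\newcommand{\zero}{\mathsf{zero}\,}
\newcommand{\nop}{\mathsf{skip}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Cpy}{\mathsf{Copy}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Limits of Concealability Enforcement by Randomized Defensive Functions in Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far checkable conditions for concealability enforcement can be extended when a defensive function may randomize and may fail with some probability.
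We use the model of Duan, Hadjicostis, and Li, in which the eavesdropper is unaware of the defense. We assume that every event may be left unchanged and that the system does not react to the edited output.
For every fixed set of edit constraints, we study the best worst-case probability of concealing a secret event forever.
If no edit is allowed, or if each event that cannot be deleted can be replaced by any event, this probability is always $0$ or $1$.
Under all other constraints, its possible values are exactly the upper semicomputable numbers in $[0,1]$, already for deterministic diagnosable systems with one unobservable transition.
Under these constraints, no algorithm distinguishes probability $0.99$ from probability $0$.
Moreover, for every $d$, there is a system with probability at least $0.99$ in which any fixed positive guarantee over $T$ events requires $\Omega((\log T)^d)$ memory states, even with a clock.
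\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rivacy} in discrete event systems (DESs) is commonly expressed by opacity, which requires that an observer never become certain of a secret \cite{Saboori}, \cite{Yin}.
A system that lacks this property can be protected by editing its output.
Such mechanisms have been synthesized for insertions \cite{Wu}, for nondeterministic publicly known edits \cite{Ji}, and for incomparable observations \cite{Duan24}.

Duan, Hadjicostis, and Li \cite{Duan} take the secret to be the occurrence of an event.
Their defensive function deletes, inserts, or replaces events under given constraints, and it is $C$-enforcing if it can hide the secret forever, whatever the system does.
They propose one necessary and one sufficient condition of polynomial complexity, and they read a nondeterministic strategy off a finite structure, the reduced $E$-verifier.
An exact answer is available at exponential cost from a safety game in the manner of \cite{Wu}.

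When sure concealment is impossible, it is natural to choose among the defensive actions at random.
The system does not see these choices, so the secret may still be concealed with high probability on every behavior.
One would like conditions and finite structures, like those of \cite{Duan}, for this relaxed goal.
We show that, outside two degenerate cases, they do not exist at any cost.

Assume that each event may be left unchanged.
Call the constraints \emph{intermediate} if some edit is allowed and some event can be neither deleted nor replaced at will.
We obtain the following results.
(i) For constraints that are not intermediate, the best concealment probability is $0$ or $1$. For any fixed intermediate constraints, it ranges over exactly the upper semicomputable numbers in $[0,1]$ (Theorem~\ref{thm:values}).
(ii) For intermediate constraints, every decidable necessary condition for concealment with probability $0.99$ accepts infinitely many systems with probability $0$, and every decidable sufficient condition for positive probability rejects infinitely many systems with probability $0.99$ (Corollary~\ref{cor:tests}).
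(iii) For intermediate constraints and every $d$, some system can be concealed with probability at least $0.99$, although any fixed positive guarantee over $T$ events needs $\Omega((\log T)^d)$ memory states (Theorem~\ref{thm:memory}).
All the systems that we construct are deterministic and have one unobservable transition.

The closest earlier results concern probabilistic automata and games.
Condon and Lipton \cite{Condon}, using an equality test of Freivalds \cite{Freivalds}, showed that the supremum acceptance probability of a probabilistic automaton cannot be approximated; see also \cite{Gimbert}, \cite{Rote}.
Chatterjee et al.\ \cite{Chatterjee} showed that two players can jointly simulate random transitions.
We use both ideas, and together they already give inapproximability for general deterministic games against a blind opponent.
Paul et al.\ \cite{Paul} proved a threshold problem undecidable for memoryless random resolution of nondeterminism.
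Kelmendi and Gimbert \cite{Kelmendi} showed that optimal safety play against a blind opponent may need infinite memory.

We go beyond these results in three ways.
First, we realize every upper semicomputable value exactly, by ensuring that a faulty computation never pays off.
This also characterizes the values of probabilistic automata (Remark~\ref{rem:pfa}), a characterization that we have not found in the literature.
Second, we give a code that withstands all permitted deletions, insertions, and replacements, so that the lower bounds hold for each intermediate set of constraints.
Third, our memory bound is quantitative, allows a clock, and applies to every positive guarantee.

\section{Preliminaries}

\subsection{System Model and Defensive Functions}
As in \cite{Duan}, a system is a nondeterministic finite automaton $G=(X,E,f,x_0)$ that is live and has no cycle of unobservable events.
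Its observable events form the set $E_o$, the natural projection is $P:E^*\to E_o^*$, and $s$ is an unobservable secret event.
We write
\[
L=P(L(G)),\qquad K=P\big(L(G)\cap(E-\{s\})^*\big).
\]
Both languages are prefix-closed, and $K$ consists of the observations that have an explanation without $s$.

A \emph{defensive function} $D$ gives, for each $t\in E_o$, a set of permitted outputs
$D(t)\subseteq\{\varepsilon\}\cup E_o\cup E_ot$.
The three parts correspond to deletion, replacement, and insertion.
Throughout the paper we assume $t\in D(t)$.
We put $D(t_1\cdots t_n)=D(t_1)\cdots D(t_n)$.

\begin{definition}
A defensive function $D$ is \emph{passive} if $D(t)=\{t\}$ for all $t$.
It is \emph{overriding} if each $t$ satisfies $\varepsilon\in D(t)$ or $E_o\subseteq D(t)$.
It is \emph{intermediate} if it is neither passive nor overriding.
\end{definition}

The unconstrained function of \cite[Remark~3]{Duan} is overriding. The function in the running example of \cite{Duan} is intermediate.

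\begin{definition}
A system is \emph{simple} if it is deterministic, its only unobservable transition is an $s$-transition leaving $x_0$, and the first two observed events determine whether $s$ has occurred.
\end{definition}

In particular, $s$ is diagnosable \cite{Sampath} in a simple system.

\subsection{Semicomputable Numbers and Counter Machines}
A real number is \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals, and \emph{lower semicomputable} if it is the supremum of one.
Such numbers need not be computable.

We use Minsky's theorem \cite{Minsky} in the following form.
From an algorithm enumerating a set $S\subseteq\mathbb N^2$, one can compute a machine with finitely many counters over $\mathbb N$ that halts if and only if $(i,j)\in S$, when started with $i,j$ in two designated counters and zero in the others.
Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

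\section{Randomized Enforcement Formulation}

\subsection{Concealment Probability}
A \emph{strategy} $\pi$ consists of finite memory sets $Y_0,Y_1,\dots$, with $|Y_0|=1$, and a probability distribution on $D(t)\times Y_i$ for each $i\ge1$, $y\in Y_{i-1}$, and $t\in E_o$.
If the $i$th observed event is $t$ and the memory is $y$, the output and the new memory are drawn from this distribution.
The distributions may depend on $i$, so a clock is available for free, and they need not be computable.
Every causal randomized rule has this form: let $Y_i$ be the set of input--output histories of length $i$, and use the conditional distribution of the next output.

\begin{definition}
For $w\in L$, let $c_\pi(w)$ be the probability that the concatenated output of $\pi$ on $w$ belongs to $K$.
The \emph{guarantee} of $\pi$ is $\inf_{w\in L}c_\pi(w)$, and the \emph{concealment probability} of $G$ under $D$ is
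\[
\gamma(G,D)=\sup_\pi\,\inf_{w\in L}c_\pi(w).
\]
\end{definition}

Since $K$ is prefix-closed, $c_\pi(w)$ cannot increase when $w$ is extended.
Hence the guarantee is the infimum, over infinite behaviors, of the probability that the output never leaves $K$.
The behavior does not depend on the random choices, because the defensive function does not feed back into the system.
For a finite horizon $T$, we write
\[
\gamma_T(\pi)=\min_{w\in L,\,|w|\le T}c_\pi(w),\qquad
m_T(\pi)=\max_{i\le T}|Y_i|.
\]

\begin{eg}\label{eg:half}
Let $E_o=\{a,b\}$, $D(a)=\{a\}$, and $D(b)=\{a,b\}$, so that $D$ is intermediate.
Consider a simple system that generates the prefixes of $(aaab+abba)a^*$ without $s$, and the prefixes of $(bbab+bbba)a^*$ after $s$.
The observation $bbab$ can be concealed only as $aaab$, and $bbba$ only as $abba$.
The second output must be chosen before the two observations differ.
Thus every deterministic strategy has guarantee $0$, whereas $\gamma(G,D)=1/2$.
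\hfill$\diamond$
\end{eg}

\subsection{Comparison with $C$-Enforceability}
We understand $C$-enforceability in the online sense: some deterministic strategy keeps its output in $K$ on all of $L$.
This implies the conditions of \cite[Definition~5]{Duan}.
The next proposition is the standard safety game argument.

\begin{proposition}\label{prop:one}
We have $\gamma(G,D)=1$ if and only if $D$ is $C$-enforcing in this sense. In that case, $4^{|X|}$ memory states suffice.
\end{proposition}

\textit{Proof:}
Consider the game on pairs $(I,O)$ of subsets of $X$.
Here $I$ contains the states reached by strings whose projection is the input so far, and $O$ contains those reached by $s$-free strings whose projection is the output so far.
The system picks an event $t$ that keeps $I$ nonempty. The defender picks an output in $D(t)$ and loses if $O$ becomes empty.
If the defender wins, it has a winning strategy that remembers only $(I,O)$.

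Otherwise, the system can force a loss within $4^{|X|}$ moves.
Every deterministic strategy then fails on some word of the finite set $L'=\{w\in L\mid |w|\le4^{|X|}\}$.
Any strategy $\pi$ becomes deterministic once all its random choices are drawn in advance.
Hence $\sum_{w\in L'}(1-c_\pi(w))\ge1$, and $\gamma(G,D)\le1-1/|L'|$.
\hfill$\diamond$

\subsection{Problem Statement}
\begin{problem}
For a fixed defensive function $D$, determine which numbers occur as $\gamma(G,D)$, whether they can be estimated from $G$, and whether strategies with bounded memory can approach them.
\end{problem}

\section{Simulation of Games by Defensive Functions}
In this section, we show that every intermediate defensive function can simulate the following games.

\subsection{Blind Games}
\begin{definition}
A \emph{blind game} is a tuple $\mathcal A=(Q,\Gamma,k,\delta,q_0)$.
The finite set $Q$ contains the initial state $q_0$ and an absorbing state $\bot\ne q_0$.
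The alphabet is $\Gamma=\{0,\dots,g-1\}$ with $g\ge2$, the number of coins is $k\ge0$, and
$\delta:Q\times\Gamma\times\{0,1\}^k\times\{0,1\}\to Q$.
\end{definition}

An opponent fixes a word $w=\sigma_1\cdots\sigma_n\in\Gamma^*$.
In step $i$, a fresh uniform vector $\xi_i\in\{0,1\}^k$ is drawn.
The defender sees $(\sigma_i,\xi_i)$ and replies with a bit $\beta_i$, and the state becomes $q_i=\delta(q_{i-1},\sigma_i,\xi_i,\beta_i)$.
Strategies $\tau$ are defined as before, with these inputs and outputs.
We let $c_\tau(w)=\Pr[q_n\ne\bot]$ and $\val(\mathcal A)=\sup_\tau\inf_wc_\tau(w)$, and define $\gamma_T(\tau)$ and $m_T(\tau)$ accordingly.

We first remove the coins by the method of \cite{Chatterjee}, keeping track of memory.

\begin{lemma}\label{lem:coins}
From $\mathcal A$, one can compute a blind game $\mathcal A'$ with no coins and the same value.
For each strategy $\tau'$ in $\mathcal A'$, there is a strategy $\tau$ in $\mathcal A$ such that, for all $T$,
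\[
\gamma_T(\tau)\ge\gamma_{(k+1)T}(\tau'),\qquad m_T(\tau)\le m_{(k+1)T}(\tau').
\]
\end{lemma}

\textit{Proof:}
One step of $\mathcal A$ becomes $k+1$ steps of $\mathcal A'$.
Denote their letters by $\sigma,\zeta_1,\dots,\zeta_k$ and the corresponding replies by $r_1,\dots,r_k,\beta$.
Thus $r_j$ is chosen before $\zeta_j$ is seen.
The game $\mathcal A'$ stores these symbols and then applies $\delta(\cdot,\sigma,\xi,\beta)$, where the $j$th bit of $\xi$ is $r_j+\zeta_j\bmod2$.

If the defender chooses the $r_j$ uniformly and independently, the vectors $\xi$ are uniform and independent on every fixed word.
It can then follow any strategy of $\mathcal A$, so $\val(\mathcal A')\ge\val(\mathcal A)$.

Conversely, on input $(\sigma,\xi)$, let $\tau$ simulate $k+1$ steps of $\tau'$.
It first feeds $\sigma$. After obtaining $r_j$, it feeds the bit $\zeta_j$ for which $r_j+\zeta_j\bmod 2$ is the $j$th bit of $\xi$. It returns the last reply.
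Each $\zeta_j$ is uniform given the earlier part of the simulation.
Hence $c_\tau(w)$ is an average of values of $c_{\tau'}$ on words of length $(k+1)|w|$.
Between steps, $\tau$ stores only the memory of $\tau'$.
This proves both inequalities, and also $\val(\mathcal A)\ge\val(\mathcal A')$.
\hfill$\diamond$

\subsection{A Code That Withstands Edits}
Let $D$ be intermediate. We choose events $a\ne b$, an event $t$, and a word $o$ with
\begin{equation}\label{eq:choice}
\varepsilon\notin D(a),\qquad b\notin D(a),\qquad o\in D(t)-\{t\},
\end{equation}
together with a set of words $J$ that contains $o$.
\begin{enumerate}
\item Suppose that some $t$ has an output $o\in D(t)-\{t,tt\}$.
Take these $t$ and $o$, and let $J=\{o\}$. Suitable $a$ and $b$ exist because $D$ is not overriding.
The word $oa$ does not begin with $t$; for $o=\varepsilon$, this holds because $a$ cannot be deleted.
\item Otherwise, the only edits are duplications.
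Take $t$ with $o=tt\in D(t)$, let $b=t$, and let $J=\{b^j\mid j\ge2\}$.
Let $a$ be any other event. One exists because $D$ is not overriding.
\end{enumerate}

Consider a blind game with no coins and alphabet $\{0,\dots,g-1\}$.
For $0\le\sigma\le g$, put $h_\sigma=10\cdot3^\sigma$, and let $H=2h_g+16$. Define
\begin{align*}
v_{\sigma,0}&=bb\,a^{h_\sigma}\,bb\,t\,bb,\qquad
v_{\sigma,1}=bb\,a^{h_\sigma}\,bb\,o\,bb,\\
F_{\sigma,\beta}&=v_{\sigma,\beta}\;a^H\;b^{h_g-h_\sigma+2}\;a^H .
\end{align*}
All the blocks $F_{\sigma,0}$ have the same length.
The extra letter $g$ serves only to ensure liveness, and we let it leave every game state unchanged.
Let $K$ be the set of prefixes of the words
\begin{equation}\label{eq:normal}
y\,abb\;a^H\,F_{\sigma_1,\beta_1}\cdots F_{\sigma_m,\beta_m},
\end{equation}
where $y\in J$, $m\ge0$, $\sigma_i\le g$, and the play $(\sigma_1,\beta_1)\cdots(\sigma_m,\beta_m)$ avoids $\bot$.
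Let $K_s$ be the set of prefixes of the words
\begin{equation}\label{eq:secret}
t\,abb\;a^H\,F_{\sigma_1,0}\cdots F_{\sigma_m,0},\qquad m\ge0,\ \sigma_i<g.
\end{equation}

Both languages are regular and prefix-closed, and each of their words can be extended.
They are therefore generated by live deterministic automata, and we may assume that no transition enters the initial state $x_0$ of the automaton for $K$.
Let $G$ be the disjoint union of the two automata, with one $s$-transition from $x_0$ to the initial state of the automaton for $K_s$.
Its $s$-free observations form $K$, and $L=K\cup K_s$.
In case~1, the two parts differ in their first event. In case~2, they begin with $bb$ and $ba$.
Thus $G$ is simple.

\begin{lemma}\label{lem:sync}
Let $z=z_0z_1\cdots z_m$, where $z_0\in D(t\,abb\,a^H)$ and $z_i\in D(F_{\sigma_i,0})$ for $i\ge1$.
If $z\in K$, then there are bits $\beta_i$ such that $z_i=F_{\sigma_i,\beta_i}$ for all $i\ge1$ and the play $(\sigma_1,\beta_1)\cdots(\sigma_m,\beta_m)$ avoids $\bot$.
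\end{lemma}

\textit{Proof:}
The word $z$ is a prefix of some word $Z$ of the form \eqref{eq:normal}.
In $Z$ and in the input \eqref{eq:secret}, call the displayed factors $a^H$ \emph{walls} and the remaining pieces \emph{bodies}.
Every body ends with $bb$, and every body but the first begins with $bb$.
Every body has fewer than $H$ letters other than $b$, and input bodies have length at most $h_g+7$.

By \eqref{eq:choice}, each word of $D(a)$ has length one or two and ends with a letter other than $b$.
Hence the output of an input wall has no factor $bb$, does not end with $b$, and has at least $H$ letters other than $b$.
It cannot lie inside a body of $Z$, so it meets a wall of $Z$.
Having no factor $bb$, it extends beyond that wall by at most one $b$ on each side.
It is therefore $a^H$ or $ba^H$, and it ends exactly where that wall ends.

The output of an input body, even when followed by one $b$, has length at most $2h_g+15<H$, so it contains no wall.
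By induction, the output of the $j$th input wall ends at the end of the $j$th wall of $Z$.
Thus $z_i$ is the $i$th block of $Z$, say $F_{\sigma',\beta_i}$, and
$v_{\sigma',\beta_i}\in D(v_{\sigma_i,0})\{\varepsilon,b\}$.

Write $h=h_{\sigma_i}$.
Since $a$ cannot be deleted, $h\le|v_{\sigma',\beta_i}|\le2h+15$.
If $\sigma'>\sigma_i$, this length is at least $3h+6>2h+15$.
If $\sigma'<\sigma_i$, then $h\ge30$ and the length is at most $h/3+8<h$.
Hence $\sigma'=\sigma_i$. The play avoids $\bot$ by the choice of $Z$.
\hfill$\diamond$

\begin{proposition}\label{prop:sim}
Let $D$ be intermediate.
From a blind game $\mathcal A$, one can compute a simple system $G$ and an integer $N$ such that $\gamma(G,D)=\val(\mathcal A)$ and the following holds.
For each strategy $\pi$ for $G$, there is a strategy $\tau$ in $\mathcal A$ such that, for all $T\ge1$,
\[
\gamma_T(\tau)\ge\gamma_{NT}(\pi),\qquad m_T(\tau)\le m_{NT}(\pi).
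\]
\end{proposition}

\textit{Proof:}
By Lemma~\ref{lem:coins}, we may assume that $\mathcal A$ has no coins. Let $G$ be the system above.

Given $\tau$, define $\pi$ as follows.
If the first event is $t$, output $o$.
In the secret part, when the displayed $t$ of a body $v_{\sigma,0}$ arrives, $\sigma$ is already known. Pass $\sigma$ to $\tau$, and output $t$ if the reply is $0$ and $o$ if it is $1$.
Leave all other events unchanged.
An observation in $K$ is not edited in case~1, and only gains a leading $b$ in case~2, so its output stays in $K$.
On the word \eqref{eq:secret}, and hence on its prefixes, the output is in $K$ whenever the play avoids $\bot$.
Thus $\gamma(G,D)\ge\val(\mathcal A)$.

Given $\pi$, let $\tau$ simulate it.
In its first step, $\tau$ begins by feeding $t\,abb\,a^H$ to $\pi$.
For each letter $\sigma$, it feeds $F_{\sigma,0}$, and replies $1$ exactly when the output on this block is $F_{\sigma,1}$.
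By Lemma~\ref{lem:sync}, the play avoids $\bot$ whenever the output of $\pi$ is in $K$.
Input blocks have equal length, so the clock of $\tau$ determines the clock of $\pi$, and $\tau$ stores only the memory of $\pi$.
This gives both inequalities with $N=H+4+|F_{0,0}|$, and also $\val(\mathcal A)\ge\gamma(G,D)$.
\hfill$\diamond$

\section{Characterization of Concealment Probabilities}
In this section, we first restrict the possible values of $\gamma(G,D)$. We then build games that attain all the remaining values.

\subsection{Restrictions on the Values}
\begin{lemma}\label{lem:zeroone}
If $D$ is passive or overriding, then $\gamma(G,D)\in\{0,1\}$.
\end{lemma}

\textit{Proof:}
If $D$ is passive, the output equals the input and the claim is clear.
Let $D$ be overriding, and let $m\in\mathbb N\cup\{\infty\}$ be the supremum of the number of undeletable events in a word of $L$.
If some $w\in L$ has more undeletable events than any word of $K$ has letters, then $c_\pi(w)=0$ for all $\pi$.
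Otherwise, there is a word of length $m$ whose finite prefixes all lie in $K$ (by K\"onig's lemma if $m=\infty$).
The strategy that deletes all deletable events and replaces the others by successive letters of this word has guarantee $1$.
\hfill$\diamond$

\begin{lemma}\label{lem:usc}
The number $\gamma(G,D)$ is upper semicomputable.
\end{lemma}

\textit{Proof:}
It suffices to consider strategies whose memory is the history.
Let $\nu=\max_t|D(t)|$. Call a strategy $j$-\emph{rounded} if its probabilities in step $i$ are multiples of $2^{-i-j}/\nu$, for all $i$.
Any strategy can be $j$-rounded with an error of at most $2^{-i-j}$ in total variation in step $i$. This changes each $c_\pi(w)$ by at most $2^{-j}$.

Let $\gamma_{j,T}$ be the maximum of $\gamma_T(\pi)$ over $j$-rounded strategies.
It is a rational number computable by a finite search, and $\gamma(G,D)\le\gamma_{j,T}+2^{-j}$.
For fixed $j$, there are finitely many choices for each step, so K\"onig's lemma gives one strategy with guarantee at least $\inf_T\gamma_{j,T}$.
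Hence $\gamma(G,D)=\inf_{j,T}(\gamma_{j,T}+2^{-j})$.
\hfill$\diamond$

\subsection{Weighted Counter Programs}
A \emph{program} is a finite directed graph with a start node and a different end node that has no outgoing edge.
Each edge carries an instruction $\inc C$, $\dec C$, $\zero C$, or $\nop$, where $C$ is one of finitely many counters.
Each edge also has a positive dyadic rational \emph{weight}, written in brackets unless it is $1$.
Some nodes other than the start may be marked as \emph{questions}. A question has exactly two outgoing edges, numbered $0$ and $1$. Questions are used only in Section~\ref{sec:memory}.
We write $(\cdots)^*$ for a loop that may be taken any number of times and is entered and left by $\nop$ edges.

A \emph{run} $\rho$ is any path from the start to the end, whether or not its zero tests are truthful.
Its weight $\omega(\rho)$ is the product of its edge weights.
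For each counter $C$, the edges $\zero C$ cut the run into \emph{segments}. Each segment ends with such an edge or at the end of the run.
The \emph{imbalance} $\Delta$ of a segment is its number of edges $\inc C$ minus its number of edges $\dec C$.
The \emph{error} $e(\rho)$ is the sum of $|\Delta|$ over all segments of all counters.
A run is \emph{correct} if $e(\rho)=0$.

A program $\Pi$ with at least two edges defines a blind game $\mathcal A(\Pi)$. It is a weighted version of the repeated equality test of \cite{Freivalds}, \cite{Condon}.
The letters are the edges, and the opponent is expected to list runs one after another. Each listed run is a \emph{round}.
From any state other than $\bot$, a letter that does not continue the path leads to an absorbing state $\top\ne\bot$.

Fix $\lambda=2^{-j}$, with $j\ge1$, such that $32\lambda\omega\le1$ for every edge weight $\omega$.
At the start of a round, a fair coin selects the mode \emph{risky} or \emph{safe}.
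At the start of each segment of each counter $C$, a fair sign $\theta_C\in\{-1,1\}$ is drawn.
On an edge of weight $\omega$, the risky mode is kept with probability $\lambda$, and the safe mode is kept with probability $\lambda\omega\varphi\chi$, where
\begin{itemize}
\item $\varphi=32^{\theta_C}$ for $\inc C$, $\varphi=32^{-\theta_C}$ for $\dec C$, and $\varphi=1$ otherwise;
\item $\chi=1/2$ if the edge leaves a question and its number differs from the defender's previous reply (a \emph{mistake}), and $\chi=1$ otherwise.
\end{itemize}
A mode that is not kept becomes \emph{idle} for the rest of the round.
At the end node, the risky mode leads to $\bot$, the safe mode leads to $\top$, and the idle mode starts a new round.
The game stores only the node, the mode, the signs, and the last reply. All its probabilities are dyadic, so a fixed number of coins per step suffices.

\begin{lemma}\label{lem:odds}
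The game $\mathcal A(\Pi)$ has the following properties.
\begin{enumerate}
\item Suppose that a rule determines each reply from the edges read in the current round, and makes $\mu(\rho)$ mistakes on a run $\rho$.
If $\omega(\rho)2^{-\mu(\rho)}16^{e(\rho)}\ge R\ge0$ for all runs, then $\val(\mathcal A(\Pi))\ge R/(1+R)$.
\item If $\Pi$ has no questions and $\rho$ is a correct run, then $\val(\mathcal A(\Pi))\le\omega(\rho)/(1+\omega(\rho))$.
\end{enumerate}
\end{lemma}

\textit{Proof:}
Consider a round $\rho$ that begins before the game is absorbed.
It ends in $\bot$ with probability $\lambda^{|\rho|}/2$.
Averaging over the independent signs, it ends in $\top$ with probability $\lambda^{|\rho|}/2$ times
\begin{equation}\label{eq:odds}
\omega(\rho)\,2^{-\mu(\rho)}\prod_{\text{segments}}\frac{32^{\Delta}+32^{-\Delta}}{2}.
\end{equation}
Each factor in the product is at least $16^{|\Delta|}$, and it equals $1$ when $\Delta=0$.

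In part~1, summing over the completed rounds of any word gives $\Pr[\top]\ge R\Pr[\bot]$. Hence $\Pr[\bot]\le1/(1+R)$.
In part~2, the replies are irrelevant and \eqref{eq:odds} equals $\omega(\rho)$.
On the word $\rho^n$, the probability of absorption tends to $1$ as $n\to\infty$, so $\Pr[\bot]$ tends to $1/(1+\omega(\rho))$.
\hfill$\diamond$

Programs have no test for being nonzero, but a standard transfer loop replaces it.

\begin{lemma}\label{lem:check}
From an algorithm enumerating $S\subseteq\mathbb N^2$, one can compute a program fragment $\Chk$ with unit weights and no questions, whose counters include $A$ and $B$, such that:
\begin{enumerate}
\item on every path through $\Chk$, the last instruction on each of its counters is a zero test;
\item if $\Chk$ is entered with $(A,B)=(i,j)\in\mathbb N^2$ and its other counters at zero, then some path through it has only truthful zero tests if and only if $(i,j)\in S$.
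\end{enumerate}
\end{lemma}

\textit{Proof:}
Take a counter machine for $S$.
Represent the zero branch of a test on $C$ by $\zero C$, and the other branch by
\[
\dec C;\ (\dec C;\inc C')^*;\ \zero C;\ (\dec C';\inc C)^*;\ \zero C',
\]
where $C'$ is a new counter.
From $C=n\ge0$ and $C'=0$, both tests can be passed truthfully if and only if $n\ge1$, and the result is then $C=n-1$ and $C'=0$.
After the halting instruction, append $(\dec C)^*;\zero C$ for each counter $C$ of the fragment.
\hfill$\diamond$

\subsection{Realization of a Prescribed Value}
We want a program whose correct runs have weights with a prescribed infimum $R$, and in which no faulty run does better for the opponent.
Checking once that the weight exceeds $R$ is not enough, because one unit of error could then justify an arbitrarily small weight.
We therefore repeat the whole check each time the weight is halved.

\begin{proposition}\label{prop:real}
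From an algorithm listing rationals $p_0,p_1,\dots$ in $[0,1)$, one can compute a program $\Pi$ without questions such that $\val(\mathcal A(\Pi))=\inf_np_n$.
\end{proposition}

\textit{Proof:}
Let $p=\inf_np_n$ and $R=p/(1-p)$. Choose an integer $W>p_0/(1-p_0)$, so that $W>R$.
The set
\[
S=\{(i,j)\in\mathbb N^2\mid W2^{-i}3^j>R\}
\]
can be enumerated, since $R=\inf_np_n/(1-p_n)$.
Let $\Chk$ be its fragment from Lemma~\ref{lem:check}, and let $U,U',V,V'$ be new counters.
Define $\Cpy(U,A)$ as
\[
(\dec U;\inc U';\inc A)^*;\zero U;(\dec U';\inc U)^*;\zero U',
\]
and define $\Cpy(V,B)$ in the same way. The program $\Pi$ is
\begin{align*}
&\nop[W];\ (\inc V[3])^*;\\
&\big(\inc U[\tfrac12];\ \Cpy(U,A);\ \Cpy(V,B);\ \Chk\big)^*;\\
&(\dec U)^*;\ (\dec V)^*.
\end{align*}
Call an iteration of the second line a \emph{pass}.
A run with $v$ iterations of the first loop and $u$ passes has weight $W2^{-u}3^v$.

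Upper bound:
If $(u,v)\in S$, then $(i,v)\in S$ for all $i\le u$, so there is a correct run of weight $W2^{-u}3^v$.
Since $\log_23$ is irrational, the numbers $W2^{-u}3^v$ are dense in $(0,\infty)$.
Those with $(u,v)\in S$ thus have infimum $R$.
Part~2 of Lemma~\ref{lem:odds} gives $\val(\mathcal A(\Pi))\le R/(1+R)=p$.

Lower bound:
By part~1 of Lemma~\ref{lem:odds}, it suffices to show that every run $\rho$, with $e=e(\rho)$, satisfies
\begin{equation}\label{eq:sound}
12^{e}\,\omega(\rho)\ge R.
\end{equation}
If $u\le e$, then $\omega(\rho)\ge W2^{-e}$ and \eqref{eq:sound} holds. Assume $u>e$.

Call a pass \emph{clean} if every segment of a counter of $\Chk$ that ends in this pass has imbalance zero.
At most $e$ passes are not clean, so there is a clean pass with number $i\ge u-e$.
Let $i'$ and $j'$ be the numbers of increments of $A$ and $B$ made by its two copy routines.
By part~1 of Lemma~\ref{lem:check}, when a pass begins, no counter of $\Chk$ has been changed in its current segment.
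Counting from zero at the start of the clean pass, all zero tests in its call of $\Chk$ are therefore truthful.
Hence $(i',j')\in S$.

It remains to compare $(i',j')$ with $(i,v)$.
For a counter $C$, let $\bar C$ be the number of its increments minus the number of its decrements since the start of the run, and let $e_C$ be its contribution to $e$.
At any edge $\zero C$, the number $\bar C$ is a sum of imbalances of distinct segments, so $|\bar C|\le e_C$.
The copy routines preserve $\bar U+\bar U'$, so this sum equals $i$ on entry to $\Cpy(U,A)$ in pass $i$.
At that moment, $\bar U'$ has not changed since the last edge $\zero U'$, or since the start of the run. Thus $|\bar U-i|\le e_{U'}$.
After $i'$ decrements, the edge $\zero U$ is reached, where $|\bar U|\le e_U$.
It follows that $|i'-i|\le e_U+e_{U'}\le e$.
The same argument gives $|j'-v|\le e$. Therefore
\[
R<W2^{-i'}3^{j'}\le W2^{-(u-2e)}3^{v+e}=12^e\,\omega(\rho),
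\]
which proves \eqref{eq:sound}.
\hfill$\diamond$

\begin{theorem}\label{thm:values}
Fix a defensive function $D$ with $t\in D(t)$ for all $t\in E_o$.
\begin{enumerate}
\item If $D$ is passive or overriding, then $\gamma(G,D)\in\{0,1\}$ for every system $G$.
\item If $D$ is intermediate, the numbers $\gamma(G,D)$ are exactly the upper semicomputable numbers in $[0,1]$, and each is attained by a simple system.
Moreover, from an algorithm listing rationals $p_n\in[0,1)$, one can compute a simple system $G$ with $\gamma(G,D)=\inf_np_n$.
\end{enumerate}
\end{theorem}

\textit{Proof:}
Part~1 is Lemma~\ref{lem:zeroone}.
In part~2, every value is upper semicomputable by Lemma~\ref{lem:usc}.
Propositions~\ref{prop:real} and~\ref{prop:sim} give the last statement, which covers all upper semicomputable numbers in $[0,1)$.
The value $1$ is obtained by applying Proposition~\ref{prop:sim} to a game in which $\bot$ is unreachable.
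\hfill$\diamond$

\begin{eg}
Let $D$ be the two-event function of Example~\ref{eg:half}, whose only edit replaces $b$ by $a$.
There is a simple system with $\gamma(G,D)=1-\sum_n4^{-n}$, where the sum ranges over the indices $n\ge1$ of the Turing machines that halt on empty input.
The concealment probability of this single finite automaton encodes the halting problem.
\hfill$\diamond$
\end{eg}

\begin{corollary}\label{cor:tests}
Let $D$ be intermediate, and let $p\in(0,1)$ be rational.
Every decidable condition on simple systems either holds for infinitely many systems with $\gamma(G,D)=0$, or fails for infinitely many systems with $\gamma(G,D)=p$.
\end{corollary}

\textit{Proof:}
Otherwise, after correcting finitely many answers, we obtain an algorithm that distinguishes the two values.
Given a Turing machine, let $p_n=0$ if it halts within $n$ steps, and $p_n=p$ otherwise.
Applying the algorithm to the system from Theorem~\ref{thm:values} decides whether the machine halts, which is impossible.
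\hfill$\diamond$

A necessary condition for $\gamma(G,D)\ge p$ falls under the first alternative. A sufficient condition for $\gamma(G,D)>0$ falls under the second.
The restriction $p<1$ cannot be dropped, since $\gamma(G,D)=1$ is decided by the game in Proposition~\ref{prop:one}.

\begin{remark}\label{rem:pfa}
The value of a probabilistic finite automaton is the supremum of its acceptance probabilities.
The game in Proposition~\ref{prop:real} ignores the replies. With $\bot$ as its accepting state, it is a probabilistic automaton of value $1-p$.
The value $0$ is trivially attained, and any automaton with rational probabilities has a lower semicomputable value.
Hence the values of such automata are exactly the lower semicomputable numbers in $[0,1]$.
\end{remark}

\section{Memory of Defensive Strategies}\label{sec:memory}
Sure concealment, when possible, needs at most $4^{|X|}$ memory states.
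In this section, we show that no such bound holds for any target probability strictly between $0$ and $1$.

\begin{theorem}\label{thm:memory}
Let $D$ be intermediate, let $d\ge1$ be an integer, and let $p<1$.
There is a simple system $G$ with $\gamma(G,D)\ge p$ and the following property.
For each $\eta\in(0,1)$, there are $\alpha>0$ and $T_0$ such that, for all strategies $\pi$ and all $T\ge T_0$,
\[
\gamma_T(\pi)\ge\eta\quad\Longrightarrow\quad m_T(\pi)\ge\alpha(\log T)^d.
\]
In particular, every strategy with bounded memory has guarantee $0$.
\end{theorem}

\textit{Proof:}
By Proposition~\ref{prop:sim}, it suffices to construct a blind game with these properties.
Choose an integer $W\ge1$ with $W/(1+W)\ge p$, and consider the program
\[
\nop[W];\ (\mathsf{Load};\ \mathsf{Unload})^*
\]
with counters $C_1,\dots,C_d$.
The fragment $\mathsf{Load}$ is one node with self-loops $\inc C_1,\dots,\inc C_d$, and $\nop$. It is left by a further $\nop$ edge.
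The fragment $\mathsf{Unload}$ is a chain of $d$ questions.
At the $j$th question, edge $0$ is a self-loop $\dec C_j$, and edge $1$ carries $\zero C_j$ and leads onward.
Again, we call an iteration of the outer loop a pass.

A good strategy:
On each arrival at the $j$th question, reply $1$ exactly when the current segment of $C_j$ has imbalance zero so far.
During one segment of $C_j$, this rule makes no mistake at the $j$th question if the segment ends with imbalance zero, and at most two otherwise.
Thus $\mu(\rho)\le2e(\rho)$.
Every run has weight $W$, so Lemma~\ref{lem:odds} shows that the value is at least $W/(1+W)\ge p$.

One pass against small memory:
Let $\tau$ be a strategy, and put $M=m_T(\tau)$ and $n=\lceil(2M)^{1/d}\rceil$.
For $\mathbf v\in\{0,\dots,n-1\}^d$, let $\rho_{\mathbf v}$ be a pass that increments each $C_j$ exactly $v_j$ times, pads $\mathsf{Load}$ with $\nop$ edges to exactly $dn$ self-loops, and then unloads the counters correctly.
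Let $\psi(w)$ be the probability that the game is in the safe mode after a word $w$.
We claim that if a pass can begin after $w$, and all words $w\rho_{\mathbf v}$ have length at most $T$, then some $\mathbf v$ satisfies
\begin{equation}\label{eq:pass}
\psi(w\rho_{\mathbf v})\le\tfrac34\,\lambda^{|\rho_{\mathbf v}|}\,\psi(w).
\end{equation}

Condition on the game being in the safe mode after $w$, and on the game state and the memory at that time.
Let $\Pr^*$ and $\mathbb E^*$ refer to the process in which the coins of each later step are drawn conditionally on the mode being kept.
Within a pass, the probability of keeping the mode in a step is determined before the coins of that step are drawn.
The probability of keeping it throughout $\rho_{\mathbf v}$ is therefore the $\mathbb E^*$-expectation of the product of these probabilities.
The factors $\varphi$ cancel for every choice of signs, so this expectation is
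\[
\lambda^{|\rho_{\mathbf v}|}\,\mathbb E^*[2^{-\mu}]\le\lambda^{|\rho_{\mathbf v}|}\,\frac{1+g_{\mathbf v}}2,
\]
where $\mu$ counts the mistakes in the pass and $g_{\mathbf v}=\Pr^*[\mu=0]$.

The last self-loop of $\mathsf{Load}$ occurs at a time that does not depend on $\mathbf v$, so the memory after it lies in one set of at most $M$ states.
For a state $y$ in this set, let $g_{\mathbf v,y}$ be the $\Pr^*$-probability of completing $\rho_{\mathbf v}$ from $y$ without a mistake.
Then $g_{\mathbf v}\le\sum_yg_{\mathbf v,y}$.
Now run the conditioned process from $y$ against an auxiliary opponent that, at each question, takes the edge named by the defender's last reply.
This process produces the unloading path of $\rho_{\mathbf v}$ with probability exactly $g_{\mathbf v,y}$.
These events are disjoint for different $\mathbf v$, so $\sum_{\mathbf v}g_{\mathbf v,y}\le1$.
Hence $\sum_{\mathbf v}g_{\mathbf v}\le M\le n^d/2$, and the average of $(1+g_{\mathbf v})/2$ over $\mathbf v$ is at most $3/4$.
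Averaging also over the game state and the memory after $w$, we obtain a $\mathbf v$ that satisfies \eqref{eq:pass}.

Repetition:
Fix $r$ with $W(3/4)^r\le\eta/2$.
Build rounds one after another, each with $r$ passes chosen successively by \eqref{eq:pass}.
Every edge multiplies the probability of the risky mode by exactly $\lambda$.
Thus the probability of entering $\top$ in a given round is at most $\eta/2$ times the probability of entering $\bot$ in it.
Each round has at most $\ell=O(n)$ edges, where the constant depends only on $d$ and $r$.
If the game is not yet absorbed, a round reaches $\bot$ with probability at least $\lambda^\ell/2$.
After $\lceil2\lambda^{-\ell}\ln(4/\eta)\rceil$ rounds, the game is therefore unabsorbed with probability at most $\eta/4$, and it is in $\top$ with probability at most $\eta/2$.
The resulting word $w$ has $c_\tau(w)<\eta$.

Whichever passes are chosen, this word has length at most $2^{\kappa n}$, where $\kappa$ depends only on the game and on $\eta$.
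The construction can thus be carried out whenever $T\ge2^{\kappa n}$.
Consequently, $\gamma_T(\tau)\ge\eta$ implies
$\log_2T<\kappa n\le2\kappa(2M)^{1/d}$, which is the required bound.
\hfill$\diamond$

\begin{remark}
A strategy that moves through the reduced $E$-verifier of \cite{Duan} has bounded memory, even if it resolves the choices with arbitrary time-dependent probabilities.
The same holds for a product of diagnosers, or for any other finite structure built from $G$ and $D$.
On the systems of Theorem~\ref{thm:memory}, all such strategies have guarantee $0$.
\end{remark}

\section{Conclusions}
This paper examined concealability enforcement with a tolerated probability of failure, for defensive functions that may always leave an event unchanged.
For passive and overriding functions, randomization gives no advantage.
For every other function, the concealment probability can be any upper semicomputable number in $[0,1]$, no decidable condition separates high probability from probability zero, and bounded memory can lose the entire guarantee.
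In these cases, exact conditions and finite enforcement structures are available for probability one and do not extend to smaller positive probabilities.
We have not proved a matching upper bound on memory, and we leave open whether $(\log T)^{O(1)}$ states always suffice for near-optimal concealment in a fixed system.

\end{document}
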